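\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pn}{\Phi_{\mathrm{noise}}}
\newcommand{\Pp}{\Phi_{\mathrm{prior}}}
\newcommand{\TS}{\pi^{\mathrm{LinTS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\BR}{BayesRegret}

\title{The Sharp Elliptical Potential Lemma for General Distributions\\
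with an Application to Dimension-Free Regret of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elliptical potential lemma of Hamidi and Bayati bounds the cumulative posterior variance of a Bayesian linear model along adaptively chosen actions, for bounded priors and finite-variance noise. We find the sharp form of this lemma. Our inequality holds for every prior with a finite second moment, and it replaces the logarithm by an explicit function $h$ that cannot be lowered at any point. For a parameter and actions in the unit ball of $\R^d$ and noise variance $\sigma^2$, the worst-case potential over $T$ rounds is $(1+o(1))\,\sigma^2d\,h(T/(\sigma^2d^2))$ as $T\to\infty$, uniformly in $d$. In high dimension this is $\sigma\sqrt T$, whereas the earlier bound can be linear in $T$. As an application, we determine the worst-case Bayesian regret of linear Thompson sampling with changing action sets, up to absolute constants, for every bound on the prior covariance, every noise level and every horizon.
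\end{abstract}

\section{Introduction}\label{sec:intro}

Many analyses of linear bandits reduce to bounding the total uncertainty that the learner faces along the actions it takes. Suppose that $\Theta\in\R^d$ is drawn from a prior, and that the action $A_t$ returns a measurement of $\ip{\Theta}{A_t}$ with noise variance at most $\sigma^2$. Let $\Gamma_t$ be the posterior covariance of $\Theta$ before this measurement. In the Gaussian model, $\Gamma_t$ is an explicit function of the past actions, and $\sum_tA_t^\top\Gamma_tA_t$ is controlled by the classical elliptical potential lemma \citep{lai1982,dani2008,abbasi2011}. For general distributions with $\|\Theta\|_2\le1$ and $\|A_t\|_2\le1$, \citet{hamidi2022} proved that
\begin{equation}\label{eq:HB}
\E\sum_{t=1}^TA_t^\top\Gamma_tA_t\le2\max(\sigma^2,1)\log\det(\I+T\Gamma_1).
\end{equation}
\citet{liluo2024} later used posterior variance reduction with heteroscedastic noise to obtain log-determinant bounds in reinforcement learning. \citet{zhu2026} showed that, for the Gaussian covariance recursion, the scale of the prior costs only an additive term.

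Our first contribution is the optimal version of \eqref{eq:HB}. It is governed by the function
\begin{equation}\label{eq:h}
h(x):=\begin{cases}\sqrt x,&0\le x\le1,\\[2pt] 1+\log\dfrac{1+x}{2},&x\ge1.\end{cases}
\end{equation}
For any prior whose covariance $\Gamma$ has eigenvalues $\lambda_1,\dots,\lambda_d$, bounded or not, we prove
\begin{equation}\label{eq:intro}
\E\sum_{t=1}^TA_t^\top\Gamma_tA_t\le\Tr\Gamma+\sigma^2\max_{n_i\ge0,\ \sum_in_i\le T}\ \sum_{i=1}^dh\Big(\frac{\lambda_in_i}{\sigma^2}\Big).
\end{equation}
Under the hypotheses of \eqref{eq:HB}, the right side is at most $1+\sigma^2d\,h(T/(\sigma^2d^2))$. We show that this value is attained up to a factor $1+o(1)$, however $d$ varies with $T$. The gain can be polynomial: for $\sigma=1$, $\Gamma=\I/d$ and $d\ge T$, the right side of \eqref{eq:HB} exceeds $T$, while that of \eqref{eq:intro} is $1+\sqrt T$.

The orders $\sqrt T$ and $d\log(T/d^2)$, and the transition between them, are familiar from online linear regression \citep{cesa1996,vovk2001,azoury2001,gerchinovitz2014}. What we add is the exact function $h$, a matrix inequality that involves only the prior covariance and the expected design, and a matching non-Gaussian construction.

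Our second contribution concerns linear Thompson sampling (LinTS). From \eqref{eq:HB}, \citet{hamidi2022} derived the Bayesian regret bound $\sqrt{2\max(\sigma^2,1)\,dT\log\det(\I+T\Gamma_1)}$, which extends results of \citet{dong2018} and \citet{kalkanli2020}. The rate $d\sqrt{T\log T}$ is unavoidable for long horizons and changing action sets \citep{li2019}. However, the explicit factor $\sqrt d$ in the bound remains even when the spectrum of the prior decays quickly. We apply \eqref{eq:intro} to Schur complements of $\Gamma_t$ and obtain a bound with no explicit dependence on $d$. For every $d\ge2$, $\Gamma$, $\sigma$ and $T$, this bound is within a factor $60$ of the worst-case regret of LinTS over priors with covariance at most $\Gamma$. We also show that the rate $\widetilde O(\sigma d\sqrt T+d\sqrt{\Tr\Gamma})$ of \citet{zhu2026} holds for all log-concave priors with finite-variance noise, and fails if only the covariance of the prior is controlled.

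Section~\ref{sec:potential} contains the potential inequality and its sharpness, and Section~\ref{sec:ts} treats LinTS. The proofs are in Appendices~\ref{app:potential} and~\ref{app:ts}.

\section{The Sharp Elliptical Potential for General Distributions}\label{sec:potential}

Fix a filtration $\F_1\subseteq\F_2\subseteq\cdots$ and a random vector $\Theta\in\R^d$ with $\E\|\Theta\|_2^2<\infty$. The action $A_t$, with $\|A_t\|_2\le1$, and the noise level $\sigma_t>0$ are $\F_t$-measurable. The observation $Y_t$ is $\F_{t+1}$-measurable and satisfies
\[
\E[Y_t\mid\F_t,\Theta]=\ip{\Theta}{A_t},\qquad \Var(Y_t\mid\F_t,\Theta)\le\sigma_t^2 .
\]
Write $\mu_t:=\E[\Theta\mid\F_t]$ and $\Gamma_t:=\Var(\Theta\mid\F_t)$. Let $\Gamma$ be any deterministic matrix with $\E\Gamma_1\preceq\Gamma$, for instance the prior covariance. We choose coordinates in which $\Gamma=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Put
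\[
U_t:=\frac{A_t}{\sigma_t},\qquad V:=\E\sum_{t=1}^TU_tU_t^\top,\qquad \bar n_i:=\E\sum_{t=1}^TA_{t,i}^2,
\]
and assume that $V$ is finite. The vector $\bar n$ lies in $\Delta_T:=\{n\in\R_+^d:\sum_in_i\le T\}$.

For $B\succeq0$ and $u\in\R^d$, denote the Gaussian covariance update by
\[
R(B,u):=B-\frac{Buu^\top B}{1+u^\top Bu}.
\]
The only probabilistic input to our upper bound is the following lemma of \citet{hamidi2022}; see also \citet{liluo2024}. We include its short proof because our assumptions are weaker.

\begin{lem}[Variance reduction]\label{lem:reduction}
For every $t\ge1$, $\E[\Gamma_{t+1}\mid\F_t]\preceq R(\Gamma_t,U_t)$ almost surely.
\end{lem}

As \citet{hamidi2022} observed, such an inequality can be summed over time with the help of a concave potential. They used $\log\det(\I+xB)$, where $x$ is the remaining horizon. We use instead a time-independent potential and charge each action its squared length. In one dimension, a potential $g$ that pays for small actions must satisfy $y^2g'(y)\ge y-1$. The smallest nondecreasing concave solution with $g(0)=0$ is
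\[
g(y):=\begin{cases}y/4,&0\le y\le2,\\ \log(y/2)+1/y,&y\ge2.\end{cases}
\]
The next lemma says that the same function works for matrices and for actions of any size.

\begin{lem}\label{lem:g}
The function $G(B):=\Tr g(B)$ has the following properties.
\begin{enumerate}
\item It is concave and nondecreasing on the positive semidefinite cone.
\item For all $B\succeq0$ and $u\in\R^d$,
\begin{equation}\label{eq:step}
\log(1+u^\top Bu)+G(R(B,u))\le G(B)+\|u\|_2^2 .
\end{equation}
\item For all $x\ge0$, we have $h(x)=\inf_{y>0}\{g(y)+x/y\}$ and
\begin{equation}\label{eq:hbounds}
h(x)\le\min\{\sqrt x,\ \log(1+x)+1-\log2\}.
\end{equation}
\end{enumerate}
\end{lem}

Together, these two lemmas give our main inequality.

\begin{thm}[Sharp elliptical potential]\label{thm:main}
In the setting above,
\begin{equation}\label{eq:log}
\E\sum_{t=1}^T\log\Big(1+\frac{A_t^\top\Gamma_tA_t}{\sigma_t^2}\Big)\le\Tr h\big(\Gamma^{1/2}V\Gamma^{1/2}\big)\le\log\det(\I+\Gamma V)+(1-\log2)\,d .
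\end{equation}
If $\sigma_t\equiv\sigma$ and $H:=\max_{n\in\Delta_T}\sum_ih(\lambda_in_i/\sigma^2)$, then for every $p\in(0,1]$,
\begin{equation}\label{eq:power}
\E\sum_{t=1}^T(A_t^\top\Gamma_tA_t)^p\le\frac1p\Tr\Gamma^p+T^{1-p}(\sigma^2H)^p .
\end{equation}
\end{thm}

The case $p=1$ is \eqref{eq:intro}. For $p<1$, \eqref{eq:power} is a counterpart for general distributions of the potential lemma of \citet{zhu2026}, from whom we borrow the auxiliary potential $\Tr B^p$. In the Gaussian model with a deterministic design, the left side of \eqref{eq:log} equals $\log\det(\I+\Gamma V)$. Adaptivity and non-Gaussianity together therefore cost at most $1-\log2\approx0.307$ per dimension. The next theorem shows that this cost is actually incurred.

\begin{thm}[Exact worst case]\label{thm:exact}
Let $\Psi(d,T,\sigma)$ be the supremum of $\E\sum_{t\le T}A_t^\top\Gamma_tA_t$ over all models with $\|\Theta\|_2\le1$ almost surely and $\sigma_t\equiv\sigma$. Then
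\[
\Psi(d,T,\sigma)\le1+\sigma^2d\,h\Big(\frac{T}{\sigma^2d^2}\Big),
\]
and for every fixed $\sigma>0$,
\[
\lim_{T\to\infty}\ \sup_{d\ge1}\ \left|\frac{\Psi(d,T,\sigma)}{\sigma^2d\,h(T/(\sigma^2d^2))}-1\right|=0 .
\]
Moreover, if the first inequality in \eqref{eq:log} holds in all dimensions with a function $\tilde h$ in place of $h$, then $\tilde h(x)\ge h(x)$ for every $x>0$.
\end{thm}

When $T/d^2$ is bounded, the extremal model starts from the uniform prior on the sphere. It repeatedly discloses a random subspace that contains the current estimation error. A disclosure leaves $\Tr\Gamma_t$ unchanged but concentrates it in fewer directions, and the next actions probe those directions.

\begin{rem}\label{rem:compare}
Under the hypotheses of \eqref{eq:HB}, with $\Gamma=\Gamma_1$ and $T\ge4$, the smaller of \eqref{eq:intro} and the trivial bound $T\Tr\Gamma$ never exceeds the right side of \eqref{eq:HB}.
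\end{rem}

\section{Linear Thompson Sampling}\label{sec:ts}

We now take $\sigma_t\equiv\sigma$ and turn to the bandit problem. In round $t$ the learner is shown a nonempty compact subset $\A_t$ of the unit ball, which may depend on the history. Let $\G_t$ be generated by $(\A_1,A_1,Y_1,\dots,\A_t)$, and let $\F_t$ be generated by $\G_t$ and $A_t$. A policy $\pi$ selects $A_t\in\A_t$ independently of $\Theta$ given $\G_t$, so $\mu_t$ and $\Gamma_t$ are also the posterior moments given $\G_t$. Let $A_t^\star$ maximize $\ip{\Theta}{a}$ over $a\in\A_t$, and define
\[
\BR(T,\pi):=\E\sum_{t=1}^T\ip{\Theta}{A_t^\star-A_t}.
\]
LinTS (Algorithm~\ref{alg:ts}) uses the true posterior and breaks ties by the same measurable rule as $A_t^\star$. We write $\mathcal P(\Gamma,\sigma)$ for the class of all such instances with $\Var(\Theta)\preceq\Gamma$.

\begin{algorithm}[t]
\caption{Linear Thompson sampling}\label{alg:ts}
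\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $\A_t$ and draw $\widetilde\Theta_t$ from $\Prob(\Theta\in\cdot\mid\G_t)$.
\STATE Play a maximizer $A_t$ of $\ip{\widetilde\Theta_t}{a}$ over $a\in\A_t$, and receive $Y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We follow the decoupling approach of \citet{russo2016}, \citet{kalkanli2020} and \citet{hamidi2022}. The factor $\sqrt d$ in that approach amounts to bounding a nuclear norm $\|\cdot\|_*$ by a Frobenius norm. We keep the nuclear norm, by means of a classical inequality \citep{olkin1982}.

\begin{lem}\label{lem:decouple}
If $X,Z\in\R^d$ are random vectors with $\E XX^\top=B$ and $\E ZZ^\top=M$, then $\E\ip XZ\le\|B^{1/2}M^{1/2}\|_*\le\sqrt{d\Tr(BM)}$.
\end{lem}

Let $M_t:=\E[A_tA_t^\top\mid\G_t]$, and let $s_{t,1}\ge\dots\ge s_{t,d}$ be the singular values of $\Gamma_t^{1/2}M_t^{1/2}$. Set
\[
\nu_j:=\E\sum_{t=1}^Ts_{t,j}^2,\qquad w_i:=\lambda_i+\sigma^2h(\lambda_i\bar n_i/\sigma^2).
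\]
The potential in \eqref{eq:intro} equals $\sum_j\nu_j$. To control nuclear norms we need to bound every tail of this sum.

\begin{lem}[Spectral elliptical potential]\label{lem:spectral}
For every policy and every $J\subseteq\{1,\dots,d\}$,
\[
\sum_{j>|J|}\nu_j\le\sum_{i\notin J}w_i .
\]
\end{lem}

The regret is described by two allocation problems:
\[
\Pn:=\max_{n\in\Delta_T}\sum_{i=1}^d\sigma\sqrt{\log\Big(1+\frac{\lambda_in_i}{\sigma^2}\Big)},\qquad
\Pp:=\max_{n\in\Delta_T}\sum_{i=1}^d\sqrt{\lambda_i\min(1,n_i)} .
\]

\begin{thm}\label{thm:regret}
Let $\Gamma\succeq0$, $\sigma>0$ and $T\ge1$ be arbitrary.
\begin{enumerate}
\item On every instance in $\mathcal P(\Gamma,\sigma)$,
\[
\BR(T,\TS)\le\min\Big\{6\sqrt T\,(\Pn+\Pp),\ \sqrt{dT(\Tr\Gamma+\sigma^2H)}\Big\}.
\]
\item If $d\ge2$, there is an instance in $\mathcal P(\Gamma,\sigma)$, with history-dependent action sets, on which every policy has Bayesian regret at least $\sqrt T\,\Pn/5$.
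\item There is an instance in $\mathcal P(\Gamma,\sigma)$, with a fixed action set and Gaussian noise, on which LinTS has Bayesian regret at least $\sqrt T\,\Pp/5$.
\end{enumerate}
In particular, for $d\ge2$,
\[
\tfrac1{10}\sqrt T\,(\Pn+\Pp)\le\sup_{\mathcal P(\Gamma,\sigma)}\BR(T,\TS)\le6\sqrt T\,(\Pn+\Pp).
\]
\end{thm}

The instance in part 3 has a prior with rare large values. Higher moments limit their effect.

\begin{prop}\label{prop:moment}
Let $q\in[2,\infty]$, let $m_q$ be the $L^q$ norm of $\|\Theta-\E\Theta\|_2$, and put $H':=H/\log2$. On every instance in $\mathcal P(\Gamma,\sigma)$,
\[
\BR(T,\TS)\le\sigma\sqrt{dTH'}+2m_q\,T^{1/q}(H')^{1-1/q}.
\]
\end{prop}

\begin{rem}
If $\lambda_1\le\sigma^2$, then $\Pp\le\Pn/\sqrt{\log2}$, because $x\log2\le\log(1+x)$ on $[0,1]$. For every such $\Gamma$ and $d\ge2$, LinTS is therefore minimax optimal over $\mathcal P(\Gamma,\sigma)$ up to an absolute constant. For $\Gamma=\I/d$ and $\sigma=1$ the rate is $d\sqrt{T\log(1+T/d^2)}$. When $\lambda_1\gg\sigma^2$, Theorem~\ref{thm:regret} still characterizes LinTS, but we do not claim that LinTS is the best policy.
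\end{rem}

\begin{rem}
Let $\sigma=1$ and $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and put $k=\lceil T^{1/(1+\alpha)}\rceil$. For $d\ge\max(k,2)$, the minimax regret is of order $T^{1/2+1/(1+\alpha)}$, with constants that depend only on $\alpha$. In contrast, $\sqrt{dT\log\det(\I+T\Gamma)}$ diverges as $d\to\infty$. To see that $\Pn\asymp k$, take $n_i=T/k$ for $i\le k$ in the lower bound. For the upper bound, apply the Cauchy--Schwarz inequality with $\log(1+\lambda_in_i)\le\log(1+(k/i)^\alpha)+kn_i/T$ for $i\le k$, and with $\log(1+\lambda_in_i)\le\lambda_in_i$ for $i>k$.
\end{rem}

\begin{rem}
\citet{zhu2026} prove the bound $\widetilde O(\sigma d\sqrt T+d\sqrt{\Tr\Gamma})$ in the Gaussian model, and extend their analysis to strongly log-concave priors and noise. Every log-concave prior has $m_q\le Cq\sqrt{\Tr\Gamma}$ for an absolute constant $C$, by the lemma of \citet{borell1974}. Since $H\le d+d\log(1+\lambda_1T/\sigma^2)$, Proposition~\ref{prop:moment} with $q=2+\log T$ gives the same rate for all such priors and any finite-variance noise. It does not recover their finer Gaussian burn-in term $\sqrt d\,\Tr\Gamma^{1/2}$. Some tail condition is necessary, because for $T\ge d$, part 3 of Theorem~\ref{thm:regret} gives regret $\sqrt T\,\Tr\Gamma^{1/2}/5$ however small $\sigma$ is.
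\end{rem}

\appendix
\section{Proofs of Section~\ref{sec:potential}}\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Minimizing a quadratic in $c$ shows that
\begin{equation}\label{eq:variational}
z^\top R(B,u)z=\min_{c\in\R}\big\{(z-cu)^\top B(z-cu)+c^2\big\},\qquad z\in\R^d .
\end{equation}
Fix $z$, and let $c$ be the $\F_t$-measurable minimizer for $(B,u)=(\Gamma_t,U_t)$. The $\F_{t+1}$-measurable estimator $\ip z{\mu_t}+c\,(Y_t-\ip{\mu_t}{A_t})/\sigma_t$ of $\ip z\Theta$ has error
\[
\ip{z-cU_t}{\Theta-\mu_t}-c\,(Y_t-\ip\Theta{A_t})/\sigma_t .
\]
The two terms are uncorrelated given $\F_t$, so the mean squared error given $\F_t$ is at most $z^\top R(\Gamma_t,U_t)z$. The posterior mean $\ip z{\mu_{t+1}}$ does at least as well, and its mean squared error given $\F_t$ is $z^\top\E[\Gamma_{t+1}\mid\F_t]z$. Letting $z$ range over $\mathbb Q^d$ completes the proof.
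\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
The derivative $g'(y)$ equals $1/4$ on $[0,2]$ and $1/y-1/y^2$ on $[2,\infty)$. It is continuous, positive and nonincreasing. Part 1 follows because $B\mapsto\Tr f(B)$ is concave and nondecreasing whenever the continuous function $f$ is \citep[Theorem 2.10]{carlen2010}.

For part 2, note that $y^2g'(y)\ge y-1$ for all $y\ge0$. Indeed, the difference is $(y/2-1)^2$ on $[0,2]$ and zero afterwards. Put $v=u^\top Bu$ and $B_r=R(B,\sqrt r\,u)\succeq0$ for $r\in[0,1]$. Then
\[
B_ru=\frac{Bu}{1+rv},\qquad \frac{d}{dr}B_r=-\frac{Buu^\top B}{(1+rv)^2}=-B_ruu^\top B_r .
\]
Consequently,
\[
\frac d{dr}G(B_r)=-u^\top B_r^2g'(B_r)u\le-u^\top(B_r-\I)u=\|u\|_2^2-\frac v{1+rv}.
\]
Integrating over $[0,1]$ gives \eqref{eq:step}.

For part 3, let $x>0$. Since $y^2g'(y)$ is increasing, $g(y)+x/y$ is minimized where $y^2g'(y)=x$. This point is $y=2\sqrt x$ if $x\le1$ and $y=1+x$ if $x\ge1$, and in both cases the value is $h(x)$. For $x=0$, let $y\downarrow0$. Finally, $\sqrt x-\log(1+x)-(1-\log2)$ is nondecreasing and vanishes at $x=1$. Hence $h$ equals the minimum in \eqref{eq:hbounds}.
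\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For later use, we argue with any adapted sequence of integrable matrices $B_t\succeq0$ such that
\begin{equation}\label{eq:reducing}
\E[B_{t+1}\mid\F_t]\preceq R(B_t,U_t),\qquad \E B_1\preceq\bar B=\diag(\beta_1,\dots,\beta_d).
\end{equation}
By Lemma~\ref{lem:reduction}, this covers $B_t=\Gamma_t$ and $\bar B=\Gamma$. We may assume that $\bar B\succ0$, since otherwise we can add $\epsilon\I$ and let $\epsilon\downarrow0$ in the conclusions.

Let $L$ be a deterministic invertible matrix, and note that $LR(B,u)L^\top=R(LBL^\top,L^{-\top}u)$. Jensen's inequality and parts 1 and 2 of Lemma~\ref{lem:g} give
\[
\log(1+U_t^\top B_tU_t)+\E[G(LB_{t+1}L^\top)\mid\F_t]\le G(LB_tL^\top)+\|L^{-\top}U_t\|_2^2 .
\]
All terms are integrable, because $0\le G(B)\le\Tr B/4$. Taking expectations, summing over $t$ and applying Jensen's inequality once more, we get
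\[
\E\sum_{t=1}^T\log(1+U_t^\top B_tU_t)\le G(L\bar BL^\top)+\Tr(L^{-\top}VL^{-1}).
\]
Take $L=\diag(y)^{1/2}O^\top\bar B^{-1/2}$, where $O$ is orthogonal and $y_i>0$. The right side becomes $\sum_i\{g(y_i)+x_i/y_i\}$, where $x_i$ is the $i$th diagonal entry of $O^\top\bar B^{1/2}V\bar B^{1/2}O$. Optimizing over $y$ yields
\begin{equation}\label{eq:O}
\E\sum_{t=1}^T\log(1+U_t^\top B_tU_t)\le\sum_{i=1}^dh(x_i).
\end{equation}
An $O$ that diagonalizes $\bar B^{1/2}V\bar B^{1/2}$ gives the first inequality in \eqref{eq:log}, and \eqref{eq:hbounds} gives the second.

Now let $\sigma_t\equiv\sigma$ and $v_t=A_t^\top B_tA_t$. Since $a\le a^p$ on $[0,1]$ and $x/(1+x)\le\log(1+x)$,
\[
v_t^p=\frac{v_t^{1+p}}{\sigma^2+v_t}+v_t^p\,\frac{\sigma^2}{\sigma^2+v_t}\le\frac{v_t^{1+p}}{\sigma^2+v_t}+\big(\sigma^2\log(1+v_t/\sigma^2)\big)^p .
\]
We treat the first term as \citet{zhu2026} do. The matrix $R(B_t,U_t)$ is supported on the range of $B_t$. On that subspace, the tangent inequality for the concave function $\Tr B^p$ gives
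\[
\Tr B_t^p-\Tr R(B_t,U_t)^p\ge p\,\frac{A_t^\top B_t^{1+p}A_t}{\sigma^2+v_t}\ge p\,\frac{v_t^{1+p}}{\sigma^2+v_t}.
\]
The last step is Jensen's inequality in an eigenbasis of $B_t$, and it uses $\|A_t\|_2\le1$. By \eqref{eq:reducing}, concavity and monotonicity, $\E[\Tr B_{t+1}^p\mid\F_t]\le\Tr R(B_t,U_t)^p$. Telescoping and H\"older's inequality now give
\begin{equation}\label{eq:burn}
\E\sum_{t=1}^Tv_t^p\le\frac1p\Tr\bar B^p+T^{1-p}\Big(\sigma^2\,\E\sum_{t=1}^T\log(1+v_t/\sigma^2)\Big)^p .
\end{equation}
With $O=\I$ in \eqref{eq:O} we have $x_i=\beta_i\bar n_i/\sigma^2$, and \eqref{eq:power} follows. We record the case $p=1$:
\begin{equation}\label{eq:linear}
\E\sum_{t=1}^TA_t^\top B_tA_t\le\sum_{i=1}^d\big\{\beta_i+\sigma^2h(\beta_i\bar n_i/\sigma^2)\big\}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $x=T/(\sigma^2d^2)$.

\emph{Upper bound.} Take $\Gamma=\Var(\Theta)$, so that $\Tr\Gamma\le1$. For $c>0$, part 3 of Lemma~\ref{lem:g} and the concavity of $g$ give
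\begin{equation}\label{eq:dual}
H\le\sum_{i=1}^dg(c\lambda_i)+\frac T{c\sigma^2}\le d\,g(c/d)+\frac T{c\sigma^2}.
\end{equation}
The infimum of the right side over $c$ is $d\,h(x)$, so \eqref{eq:power} proves the upper bound. Since $d\,g(c/d)\ge g(c)$, we also have $d\,h(x)\ge h(T/\sigma^2)\to\infty$. The additive term $1$ is therefore negligible, uniformly in $d$.

It remains to prove $\liminf\Psi/(\sigma^2d\,h(x))\ge1$ along every sequence of pairs $(d,T)$ with $T\to\infty$. Passing to a subsequence, we may assume that $x$ converges in $[0,\infty]$.

\emph{Lower bound when $x\to\infty$.} Let the coordinates of $\Theta$ be independent with density $\sqrt d\cos^2(\pi\sqrt d\,\theta/2)$ on $|\theta|\le1/\sqrt d$. This density has Fisher information $\pi^2d$. Use $N(0,\sigma^2)$ noise and play $e_1,\dots,e_d$ cyclically. By the van Trees inequality \citep{gill1995}, the expected posterior variance of a coordinate after $l$ measurements of it is at least $1/(\pi^2d+l/\sigma^2)$. Hence
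\[
\Psi\ge\sigma^2d\,\log\Big(1+\frac{\lfloor T/d\rfloor}{\pi^2\sigma^2d}\Big)=\sigma^2d\,(\log x-O(1))=(1-o(1))\,\sigma^2d\,h(x).
\]

\emph{Lower bound when $x$ has a finite limit.} Let $\Theta$ be uniform on the unit sphere, and let the noise be independent $N(0,\sigma^2)$. We proceed in stages and maintain the following invariant. Given the current information, the error $X$ of the posterior mean is uniform on a centered sphere of known radius $\rho>0$ in a known subspace $E$. A stage with integer parameters $4\le k\le\dim E$ and $m\ge1$ has three steps.
\begin{enumerate}
\item Disclose a uniformly random $k$-dimensional subspace $E'\subseteq E$ that contains $X$. The joint law of $(X,E')$ is invariant under orthogonal maps of $E$. So $X$ is now uniform on the sphere of radius $\rho$ in $E'$, and the posterior mean is unchanged.
\item Draw a uniformly random orthonormal basis of $E'$, and play each of its vectors $m$ times. The averaged residuals form a sufficient statistic $Z=X+\xi$, where $\xi$ is $N(0,(\sigma^2/m)\I)$ on $E'$ and is independent of $X$ given $E'$.
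\item Disclose $\ip XZ$. On the sphere, the likelihood depends on $X$ only through $\ip XZ$. So the new error $X'$, which is the projection of $X$ onto $Z^\perp$, is uniform on a sphere of known radius $\rho'$ in the $(k-1)$-dimensional space $E'\cap Z^\perp$.
\end{enumerate}
Split $\xi$ into its coordinate $\xi_1$ along $X$ and the orthogonal remainder $\xi_\perp$. Since $\rho'/\rho$ is the sine of the angle between $X$ and $Z$,
\[
\frac1{\rho'^2}=\frac1{\rho^2}\Big(1+\frac{(\rho+\xi_1)^2}{\|\xi_\perp\|_2^2}\Big).
\]
Let $\rho_j$ be the radius after stage $j$, and put $q_j=\E\rho_j^{-2}$. The independence of $\xi_1$ and $\xi_\perp$ and the identity $\E[1/\chi^2_{k-1}]=1/(k-3)$ give the exact recursion
\begin{equation}\label{eq:q}
q_0=1,\qquad q_j=q_{j-1}+\frac{q_{j-1}+m_j/\sigma^2}{k_j-3}.
\end{equation}
For each round $t$ of stage $j$, the law of total variance gives $\E A_t^\top\Gamma_tA_t\ge\E\ip{A_t}{X'}^2$. Summing over these rounds, stage $j$ contributes at least $m_j\E\rho_j^2\ge m_j/q_j$ to the potential.

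We now choose the parameters. Put $D=\min(d,\sqrt T/\sigma)$ and $x'=T/(\sigma^2D^2)=\max(x,1)$. Then $D\to\infty$, $x'$ converges, and $D\,h(x')=d\,h(x)$. The nonincreasing function $\kappa(y)=\min\{1,(1+x')/(2y)\}$ satisfies
\begin{equation}\label{eq:integrals}
\int_1^\infty\kappa(y)^2\,dy=x',\qquad\int_1^\infty\frac{\kappa(y)}y\,dy=h(x').
\end{equation}
Fix $\delta>0$ and a number $N$ of stages, and set
\[
Q_j=(1+\delta)^j,\qquad k_j=\lfloor D\kappa(Q_j)\rfloor-j,\qquad m_j=\lfloor\sigma^2(Q_j-Q_{j-1})k_j\rfloor .
\]
We have $k_1\le d$ and $k_{j+1}\le k_j-1$, and $k_j,m_j\to\infty$ for each $j\le N$. The stages are therefore well defined for large $T$. The number of rounds they take is
\[
\sum_{j=1}^Nm_jk_j\le\sigma^2D^2\int_1^{Q_N}\kappa(y)^2\,dy\le T-\frac{\sigma^2D^2}{Q_N}.
\]
In the remaining rounds, play independent uniformly random unit vectors. By \eqref{eq:q} and induction, $q_j\to Q_j$ for each $j\le N$. Hence
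\[
\liminf\frac{\Psi}{\sigma^2D}\ge\sum_{j=1}^N(Q_j-Q_{j-1})\frac{\kappa(Q_j)}{Q_j},
\]
where $\kappa$ is now evaluated at the limiting $x'$. As $N\to\infty$ and then $\delta\downarrow0$, this Riemann sum tends to the second integral in \eqref{eq:integrals}. This proves the lower bound.

The disclosures use the fact that $\F_t$ is a general filtration, as it is in \citet{hamidi2022}. They could also be carried by the observations. To do so, encode each disclosure measurably as a number $W\in[0,\sigma]$, and spend one spare round with $A_t=0$ and $Y_t=\pm W$, where the sign is fair.

\emph{Minimality of $h$.} Fix $x>0$, take $\sigma^2=1/x$ and $T=d^2$, and let $d\to\infty$. The staged model is rotation invariant and has unit actions, so $\Gamma=\I/d$ and $\Gamma V=x\I$. If \eqref{eq:log} holds with $\tilde h$, then \eqref{eq:burn} with $p=1$ bounds the potential of this model by $1+\sigma^2d\,\tilde h(x)$. The lower bound just proved forces $\tilde h(x)\ge h(x)$.
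\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:compare}]
Put $\tau=\Tr\Gamma\le1$ and $\ell=\log\det(\I+T\Gamma)\ge\log(1+T\tau)$. If $T\tau\le5/2$, then $T\tau\le2\log(1+T\tau)\le2\ell$. Otherwise $\ell\ge\log(1+\max\{5/2,4\tau\})\ge\tau+1/2$. In that case, take $c=2T/\sigma^2$ in the first inequality of \eqref{eq:dual}, and use $g(2y)\le\log(1+y)$. This gives
\[
\tau+\sigma^2H\le\tau+\sigma^2\big(\log\det(\I+T\Gamma/\sigma^2)+\tfrac12\big)\le\max(\sigma^2,1)\big(\tau+\ell+\tfrac12\big)\le2\max(\sigma^2,1)\,\ell .\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:ts}}\label{app:ts}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Using pseudoinverses, write $X=B^{1/2}X'$ and $Z=M^{1/2}Z'$ with $\E X'X'^\top\preceq\I$ and $\E Z'Z'^\top\preceq\I$. By the Cauchy--Schwarz inequality, $C=\E Z'X'^\top$ has operator norm at most one. Thus $\E\ip XZ=\Tr(B^{1/2}M^{1/2}C)\le\|B^{1/2}M^{1/2}\|_*$. The second inequality is the Cauchy--Schwarz inequality for the singular values.
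\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Let $\R^J$ be the span of $\{e_i:i\in J\}$. For $B\succeq0$, define the Schur complement, or shorted matrix \citep{anderson1975}, by
\[
z^\top S(B)z=\inf_{y\in\R^J}(z-y)^\top B(z-y).
\]
Explicitly, $S(B)=B^{1/2}(\I-\Pi)B^{1/2}$, where $\Pi$ is the orthogonal projection onto $B^{1/2}\R^J$. Hence $0\preceq S(B)\preceq B$, and $B-S(B)$ has rank at most $|J|$. Each form $z^\top S(B)z$ is an infimum of nondecreasing linear functions of $B$, so $S$ is concave and nondecreasing in the semidefinite order. Exchanging the infimum over $y$ with the minimum in \eqref{eq:variational} shows that $S(R(B,u))=R(S(B),u)$. Lemma~\ref{lem:reduction} therefore gives
\[
\E[S(\Gamma_{t+1})\mid\F_t]\preceq S\big(\E[\Gamma_{t+1}\mid\F_t]\big)\preceq R(S(\Gamma_t),U_t).
\]
Thus $B_t=S(\Gamma_t)$ satisfies \eqref{eq:reducing} with $\bar B=S(\Gamma)$, that is, with $\beta_i=\lambda_i\mathbf 1\{i\notin J\}$. By \eqref{eq:linear},
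\[
\E\sum_{t=1}^T\Tr(B_tM_t)=\E\sum_{t=1}^TA_t^\top B_tA_t\le\sum_{i\notin J}w_i .
\]
The positive semidefinite matrices $M_t^{1/2}\Gamma_tM_t^{1/2}$ and $M_t^{1/2}B_tM_t^{1/2}$ agree on a subspace of dimension $d-|J|$. By Ky Fan's principle, the sum of the $d-|J|$ smallest eigenvalues of the first matrix is at most its trace on this subspace. Hence $\sum_{j>|J|}s_{t,j}^2\le\Tr(B_tM_t)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}, part 1]
Given $\G_t$, the action $A_t$ is independent of $\Theta$ and has the same law as $A_t^\star$. So $\E[\ip\Theta{A_t}\mid\G_t]=\E[\ip{\mu_t}{A_t^\star}\mid\G_t]$. Applying Lemma~\ref{lem:decouple} conditionally on $\G_t$, we obtain
\begin{equation}\label{eq:regret}
\BR(T,\TS)=\E\sum_{t=1}^T\ip{\Theta-\mu_t}{A_t^\star}\le\E\sum_{t=1}^T\sum_{j=1}^ds_{t,j}.
\end{equation}
The right side is at most $(dT\sum_j\nu_j)^{1/2}$, so Lemma~\ref{lem:spectral} with $J=\emptyset$ gives the second bound in part 1.

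For the first bound we may assume $\lambda_d>0$, since $\Pn$ and $\Pp$ are continuous in $\Gamma$. Fix $k\in\{0,\dots,d\}$, and put $\tau=\sum_{i>k}\lambda_i$ and $W=\sum_{i>k}w_i$. The bound $h(x)\le\sqrt x$ and the Cauchy--Schwarz inequality give $W\le\tau+\sigma\sqrt{T\tau}$.

\emph{The small singular values.} Let $P$ project onto the coordinates $i>k$. The matrix $\Gamma_t^{1/2}(\I-P)M_t^{1/2}$ has rank at most $k$. By the Eckart--Young--Mirsky theorem and $\Tr M_t\le1$,
\[
\sum_{j>k}s_{t,j}\le\|\Gamma_t^{1/2}PM_t^{1/2}\|_*\le\|\Gamma_t^{1/2}P\|_F\,\|M_t^{1/2}\|_F\le\sqrt{\Tr(P\Gamma_t)} .
\]
Since $\E\Gamma_t\preceq\Gamma$, these terms contribute at most $T\sqrt\tau$ to \eqref{eq:regret}.

\emph{The large singular values.} The terms with $j\le k$ contribute at most $\sqrt T\sum_{j\le k}\sqrt{\nu_j}$. Suppose $k\ge1$, and sort $w_1,\dots,w_k$ as $w_{(1)}\ge\dots\ge w_{(k)}$. For $1\le l\le k$, let $J$ consist of the indices of $w_{(1)},\dots,w_{(l-1)}$. Lemma~\ref{lem:spectral} gives
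\[
\sum_{j=l}^k\nu_j\le\sum_{j=l}^kw_{(j)}+W .
\]
For $\eta>0$ put $b_j=\sqrt{w_{(j)}}+\eta$, with the convention $1/b_0=0$. Multiply the $l$th inequality by $1/b_l-1/b_{l-1}\ge0$ and sum over $l$. The result is $\sum_{j\le k}\nu_j/b_j\le\sum_{j\le k}w_{(j)}/b_j+W/b_k$. Therefore
\[
2\sum_{j\le k}\sqrt{\nu_j}\le\sum_{j\le k}\Big(b_j+\frac{\nu_j}{b_j}\Big)\le2\sum_{i\le k}\sqrt{w_i}+k\eta+\frac W\eta .
\]
Optimize over $\eta$, and bound $w_i$ by the logarithmic term in \eqref{eq:hbounds}. For every $k\ge0$, we arrive at
\begin{equation}\label{eq:k}
\frac{\BR(T,\TS)}{\sqrt T}\le\Pn+\sum_{i\le k}\sqrt{\lambda_i+(1-\log2)\sigma^2}+\sqrt{k\tau+k\sigma\sqrt{T\tau}}+\sqrt{T\tau}.
\end{equation}

\emph{The choice of $k$.} Put $r_i=\max(1,\sigma^2/\lambda_i)$. If $\sum_ir_i\le T$, take $n_i=r_i$ and $k=d$. Otherwise take $n_i=\min(c\lambda_i,r_i)$, with $c>0$ such that $\sum_in_i=T$. The indices with $c\lambda_i\ge r_i$ then form an initial segment $\{1,\dots,k\}$, and this defines $k$. In both cases let $K=\sum_i\sqrt{\lambda_in_i}$.

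For $i\le k$ we have $n_i\ge1$ and $\lambda_in_i=\max(\lambda_i,\sigma^2)$. Hence $k\le T$ and $k\sigma\le K$, and the sum in \eqref{eq:k} is at most $\sqrt{2-\log2}\,K$.

We also have $T\tau\le K^2$. This is trivial in the first case. In the second, $n_i\le c\lambda_i$ implies $n_i\le\sqrt c\sqrt{\lambda_in_i}$, so $T\le\sqrt c\,K$. Moreover, $\sqrt c\,\tau=\sum_{i>k}\sqrt{\lambda_in_i}\le K$.

Finally, each $i$ has $n_i\le1$ or $\lambda_in_i\le\sigma^2$, and in the latter case $\lambda_in_i\le\sigma^2\log(1+\lambda_in_i/\sigma^2)/\log2$. Thus $K\le\Pp+\Pn/\sqrt{\log2}$. The right side of \eqref{eq:k} is therefore at most
\[
\Pn+\big(\sqrt{2-\log2}+\sqrt2+1\big)K\le\Pn+3.6\,(\Pp+1.21\,\Pn)\le6\,(\Pn+\Pp).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}, part 2]
We use actions of geometrically growing length, an idea of \citet{li2019}. Assume $\Gamma\ne0$. Let $\Phi'$ be the value of the problem defining $\Pn$ when the coordinate $d$ is omitted, and let $n$ attain it. Since $\lambda_d\le\lambda_1$, the omitted term is at most $\sigma\sqrt{\log(1+\lambda_1T/\sigma^2)}\le\Phi'$. Hence $\Phi'\ge\Pn/2$.

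Let $\Theta_i\sim N(0,\lambda_i)$ independently for $i<d$, let $\Theta_d=b:=2\sqrt{\Tr\Gamma}$, and use independent $N(0,\sigma^2)$ noise. For $i<d$, put $\ell_i=\frac12\log(1+\lambda_in_i/\sigma^2)$ and define $c_{t,i}\ge0$ by
\[
c_{t,i}^2=\frac{\sigma^2\ell_i}{T\lambda_i}\Big(1+\frac{\ell_i}T\Big)^{t-1},
\]
with $c_{t,i}=0$ if $\lambda_i=0$. The inequality $2\ell e^\ell\le e^{2\ell}-1$ for $\ell\ge0$ gives $c_{t,i}^2\le n_i/(2T)$ for $t\le T$. Thus $\sum_{i<d}c_{t,i}^2\le1/2$, and
\[
\A_t=\big\{a:\ |a_i|\le c_{t,i}\text{ for }i<d,\ \ |a_d|\le1/\sqrt2,\ \ \ip a{\mu_t}=0\big\}
\]
is a compact subset of the unit ball that contains $0$. Here $\mu_t$ is the Gaussian posterior mean, which is a fixed function of the past actions and rewards. Every policy has expected reward zero, because $\A_t$ is orthogonal to $\mu_t$.

Under any policy, the posterior of the nondegenerate coordinates is Gaussian. The $i$th diagonal entry of its precision matrix is at most
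\[
\frac1{\lambda_i}+\sum_{s<t}\frac{c_{s,i}^2}{\sigma^2}=\frac1{\lambda_i}\Big(1+\frac{\ell_i}T\Big)^{t-1}.
\]
Since $(C^{-1})_{ii}\ge1/C_{ii}$ for $C\succ0$, it follows that $c_{t,i}^2(\Gamma_t)_{ii}\ge\sigma^2\ell_i/T$.

By Markov's inequality, the $\G_t$-measurable event $\sum_{i<d}\mu_{t,i}^2\le b^2$ has probability at least $3/4$. On this event, any $(a_i)_{i<d}$ with $|a_i|\le c_{t,i}$ extends to a point of $\A_t$ by setting $a_d=-\sum_{i<d}a_i\mu_{t,i}/b$. The optimal reward is then $\sum_{i<d}c_{t,i}|\Theta_i-\mu_{t,i}|$. Off this event, the optimal reward is nonnegative. Consequently,
\[
\BR(T,\pi)\ge T\cdot\frac34\sqrt{\frac2\pi}\sum_{i<d}\sigma\sqrt{\frac{\ell_i}T}=\frac{3\sqrt T}{4\sqrt\pi}\,\Phi'\ge\frac{\sqrt T}5\,\Pn .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}, part 3]
Assume $\Gamma\ne0$. Let $n$ attain $\Pp$, with $n_i\le1$ for all $i$ and $n_i=0$ whenever $\lambda_i=0$. Put $p_i=n_i/(4T)$ and $p_0=1-\sum_ip_i\ge3/4$. Draw $\iota\in\{0,\dots,d\}$ with these probabilities, and set
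\[
\Theta=-\epsilon(1,\dots,1)^\top+\sum_{i:\,p_i>0}\mathbf 1\{\iota=i\}\sqrt{\lambda_i/p_i}\;e_i ,
\]
where $0<\epsilon<\min_{i:\,p_i>0}\sqrt{\lambda_i/p_i}$ and $i$ ranges over $1,\dots,d$. Then $\Var(\Theta)\preceq\Gamma$. Use the action set $\{0,e_1,\dots,e_d\}$ and independent $N(0,\sigma^2)$ noise. The unique optimal action is $e_i$ if $\iota=i\ge1$, and it is $0$ if $\iota=0$.

As long as $e_i$ has not been played, the hypotheses $\iota=i$ and $\iota=0$ have the same likelihood. During that time, LinTS plays $e_i$ with probability at most $p_i/p_0\le1/(3T)$ in each round. Given $\iota=i$, it therefore never plays $e_i$ with probability at least $2/3$, and in that case it loses at least $\sqrt{\lambda_i/p_i}-\epsilon$ per round. Hence
\[
\BR(T,\TS)\ge\frac{2T}3\sum_{i=1}^d\sqrt{\lambda_ip_i}-\epsilon T=\frac{\sqrt T}3\,\Pp-\epsilon T,
\]
and a small $\epsilon$ gives the claim.
\end{proof}

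\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Let $\chi_t(a)=\mathbf 1\{a^\top\Gamma_ta>\sigma^2\}$ and $v_t=A_t^\top\Gamma_tA_t$. Since $\min(x,1)\le\log(1+x)/\log2$, inequality \eqref{eq:O} with $O=\I$ gives $\E\sum_t\min(v_t/\sigma^2,1)\le H'$. Split the identity in \eqref{eq:regret} according to the value of $\chi_t(A_t^\star)$, and recall that $A_t^\star$ and $A_t$ have the same law given $\G_t$.

For the first part, Lemma~\ref{lem:decouple} with $Z=(1-\chi_t(A_t^\star))A_t^\star$ and the Cauchy--Schwarz inequality give
\[
\E\sum_t(1-\chi_t(A_t^\star))\ip{\Theta-\mu_t}{A_t^\star}\le\Big(dT\,\E\sum_tv_t\mathbf 1\{v_t\le\sigma^2\}\Big)^{1/2}\le\sigma\sqrt{dTH'} .
\]
For the second part, the $L^q$ norm of $\|\Theta-\mu_t\|_2$ is at most $2m_q$ by Jensen's inequality. Also, $\E\sum_t\chi_t(A_t^\star)=\E\sum_t\chi_t(A_t)\le H'$. H\"older's inequality gives
\[
\E\sum_t\chi_t(A_t^\star)\,\|\Theta-\mu_t\|_2\le2m_q\,T^{1/q}(H')^{1-1/q}.
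\]
Adding the two bounds proves the proposition.
\end{proof}

\end{document}
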